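# An information bound for principal weighted support vector machines in binary classification with weak signals

Claude

*Autonomous unpublished manuscript*

## Summary

Principal weighted support vector machines recover several directions of the central subspace from a binary response by varying a class weight. We determine how much this device can reveal when the signal is weak. The predictors are normal and of fixed dimension, the link is smooth with a nonzero linear component, and the signal strength $\delta$ decreases at least polynomially in the sample size $n$. Up to an explicit logarithmic factor, every estimator computed from the linear weighted support vector machine solutions, over all weights and tuning parameters, needs $n\gg\delta^{-3}$ to recover the central subspace. This holds even if the link is known. For two-index models with a nondegenerate tail, the original estimator on a fine grid attains the threshold, including its logarithmic factor, and we find its limit distribution. In a logistic model with an interaction, the best use of the solutions reduces its asymptotic squared error by exactly the factor $14/25$, whereas replacing the hinge loss by the squared loss lowers the threshold to $\delta^{-2}$.

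*Some key words:* Central subspace; Hinge loss; Local asymptotic minimax bound; Solution path; Sufficient dimension reduction.

## 1. Introduction

For a predictor $X\in\mathbb R^p$ and a response $Y$, sufficient dimension reduction looks for a $p\times k$ matrix $B$ with $Y\perp\!\!\!\perp X\mid B^{\mathrm T}X$. The smallest such $\mathrm{span}(B)$ is the central subspace. When $Y\in\{-1,+1\}$, sliced inverse regression (Li, 1991) yields only the linear discriminant direction. Shin et al. (2017) obtained further directions by fitting linear support vector machines with different class weights and taking principal components of the slopes. For a fixed distribution, and under regularity and coverage conditions, they proved that this principal weighted support vector machine is root-$n$ consistent. Distributed versions (Jin et al., 2019) and versions with other losses (Kim & Shin, 2019; Jang et al., 2023) have followed.

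Root-$n$ consistency does not say how the error depends on the strength of the signal. For sliced inverse regression, that dependence has been studied by Lin et al. (2021) and Huang et al. (2023). In fixed dimension their squared errors have order $(n\delta^2)^{-1}$, where $\delta^2$ is the smallest nonzero eigenvalue of $\mathrm{cov}\{E(X\mid Y)\}$. One might expect the same order from the weighted machines when $E(Y\mid X)$ has size $\delta$. Failing that, one might hope to reach it with a better grid, a better tuning parameter or a better way of combining the slopes. All the solutions can be computed, as a surface indexed by the weight and the tuning parameter (Shin et al., 2014).

In this article we show that none of these refinements suffices. For normal predictors and the links of §2·1, the whole surface carries information of order at most $n\delta^3$, up to a logarithm, about the directions after the first. The bound holds for each link separately, so it does not rest on the known failure of the method for symmetric models. For two-index models with a nondegenerate tail it has the correct order.

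As an illustration, let $b_1$ and $b_2$ be orthonormal, let $X\sim N_p(0_p,I_p)$, and consider
$$
\mathrm{logit}\,\mathrm{pr}(Y=1\mid X)=2\delta\,(b_1^{\mathrm T}X)(1+b_2^{\mathrm T}X). \tag{1}
$$
We measure error by $d(\hat B,B)=\|P_{\hat B}-P_B\|_{\mathrm F}$, where $P_B$ is the orthogonal projection onto $\mathrm{span}(B)$. Suppose that $\delta$ decreases polynomially and that $N\sim2n\delta^3\{2\log(1/\delta)\}^{1/2}$ tends to infinity. On a fine grid, the estimator of Shin et al. (2017) has $Nd^2\to(25/7)\chi^2_{p-2}$ in distribution. A different use of the same path gives $2\chi^2_{p-2}$, and this is asymptotically minimax among all functions of the surface. If instead $n=\delta^{-5/2}$, no function of the surface is uniformly consistent, although two weighted least squares fits are.

The geometry behind these results is known. A support vector machine slope is proportional to a difference of trimmed class means (Bennett & Bredensteiner, 2000; Carmichael & Marron, 2021), and it can vanish (Rifkin et al., 1999). Chang et al. (2026) characterize when the population slope is nonzero in single-index models. We show that, under a weak signal, the trimming at every point of the surface is confined to one small tail region, and that the other observations enter only through asymptotically ancillary sums. We are not aware of an earlier information bound for the solution surface. All proofs are in the Appendix.

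## 2. Information in the solution surface

### 2·1. Population level

We observe $n$ independent copies of $(X,Y)$, where
$$
X\sim N_p(0_p,I_p),\qquad E(Y\mid X)=r(X)=F\{\delta g(B^{\mathrm T}X)\}. \tag{2}
$$
Here $B=(b_1,\ldots,b_k)$ is an orthonormal basis of the central subspace and $2\leqslant k<p$. Write $g=g(z,u)$ with $z\in\mathbb R$ and $u\in\mathbb R^{k-1}$, and let $(Z,U)$ be standard normal in $\mathbb R^k$. We use the following assumptions, in which $K$ is a constant.

*Assumption* 1. The quantities $p$, $k$, $F$ and $g$ are fixed, and $0<\delta=O(n^{-\kappa})$ for some $\kappa>0$.

*Assumption* 2. The function $F:\mathbb R\to[-1,1]$ is continuously differentiable, with $F(0)=0$ and $|F'(t)-1|\leqslant Kt^2$.

*Assumption* 3. The function $g$ is continuously differentiable, and $|g|+\|\nabla g\|\leqslant K(1+|z|)^a(1+\|u\|)^K$ for some $a\geqslant0$. Moreover, $E\{Zg(Z,U)\}=\mu>0$ and $E\{Ug(Z,U)\}=0$.

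*Assumption* 4. As $t\to\infty$, $t^{-a}\nabla_ug(\pm t,u)\to\zeta_\pm(u)$, locally uniformly in $u$.

Assumption 2 covers the logistic and probit links after rescaling. The moment conditions in Assumption 3 amount to a choice of basis whenever $g$ has a nonzero linear component. Assumption 4 is not needed for the impossibility result, Theorem 1.

Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. For small $\delta$, define $c>0$, $m$ and $N$ by
$$
\phi(c)=2\mu\delta,\qquad m=\bar\Phi(c),\qquad N=nm\delta^2c^{2a}.
$$
Mills' ratio gives
$$
m\sim\frac{2\mu\delta}{\{2\log(1/\delta)\}^{1/2}},\qquad N\sim2\mu\,n\delta^3\{2\log(1/\delta)\}^{a-1/2}. \tag{3}
$$
It will turn out that the surface can trim about $nm$ observations, each carrying information of order at most $\delta^2c^{2a}$.

### 2·2. Finite-sample estimation and the solution surface

Let $\bar X$ and $\hat\Sigma$ be the sample mean and covariance matrix, the latter with divisor $n$. For $\pi\in(0,1)$ and $\lambda>0$, the criterion of Shin et al. (2017) is
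$$
\beta^{\mathrm T}\hat\Sigma\beta+\frac\lambda n\sum_{i=1}^nw_\pi(Y_i)\{1-Y_if(X_i)\}_+,\qquad f(x)=\alpha+\beta^{\mathrm T}(x-\bar X), \tag{4}
$$
where $w_\pi(1)=1-\pi$ and $w_\pi(-1)=\pi$. For $n>p$ the minimizing slope $\hat\beta(\pi,\lambda)$ is almost surely unique.

Let $\mathcal T_n$ consist of the sets of minimizers $(\alpha,\beta)$ of (4) for all $(\pi,\lambda)$, together with the class sizes, the class means and $\hat\Sigma$. A *surface estimator* is any measurable, possibly randomized, function of $\mathcal T_n$. It may use knowledge of $F$, $g$ and $\delta$. The lower bounds below also hold if $b_1$ is known.

### 2·3. Lower bounds

Let $Q(g,B)$ be the law of $\mathcal T_n$ under (2). Put $g_0(z,u)=E\{g(z,U)\}$, which defines a single-index model.

**Theorem 1.** *Under Assumptions 1–3 there is a constant $C$, depending only on $F$ and $g$, such that for any sequences $B$ and $B'$ with the same first column,*
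$$
\|Q(g,B)-Q(g,B')\|_{\mathrm{TV}}\leqslant CN^{1/2}\|B-B'\|_{\mathrm F}+o(1),
$$
$$
\|Q(g,B)-Q(g_0,B)\|_{\mathrm{TV}}\leqslant CN^{1/2}+o(1).
$$

**Corollary 1.** *Suppose that Assumptions 1–3 hold. If $N$ is bounded, there is an $\epsilon>0$ such that every surface estimator satisfies*
$$
\liminf_{n\to\infty}\sup_B\mathrm{pr}\{d(\hat B,B)\geqslant\epsilon\}\geqslant1/3 .
$$
*If $N\to0$, no test based on $\mathcal T_n$ distinguishes $(g,B)$ from the single-index model $(g_0,B)$ with asymptotic power above its level.*

The second statement limits every rule that selects the structural dimension from the surface. Above the threshold there is a bound with an explicit constant. Define
$$
J=\tfrac12E\{\zeta_+(U)\zeta_+(U)^{\mathrm T}+\zeta_-(U)\zeta_-(U)^{\mathrm T}\}.
$$

**Theorem 2.** *Suppose that Assumptions 1–4 hold, $J$ is nonsingular and $N\to\infty$. For every surface estimator and every $M>0$,*
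$$
\liminf_{n\to\infty}\sup_BE\min\{Nd^2(\hat B,B),M\}\geqslant E\min\{2\,\mathrm{tr}(GJ^{-1}G^{\mathrm T}),M\},
$$
*where $G$ is a $(p-k)\times(k-1)$ matrix of independent standard normal variables. In particular,*
$$
\liminf_{n\to\infty}\sup_BNE\{d^2(\hat B,B)\}\geqslant2(p-k)\,\mathrm{tr}(J^{-1}).
$$

## 3. Linear principal weighted support vector machine

### 3·1. Choice of the weights

Fix $\lambda$ and write $\hat\beta(\pi)=\hat\beta(\pi,\lambda)$. With $\pi_h=h/(H+1)$, the estimator $\hat V_n$ of Shin et al. (2017) consists of the $k$ leading eigenvectors of
$$
\hat M_n=\sum_{h=1}^H\hat\beta(\pi_h)\hat\beta(\pi_h)^{\mathrm T}.
$$
Only a short interval of weights contributes to this sum. Let $\hat q$ be the proportion of positive responses.

**Proposition 1.** *Suppose that Assumptions 1–3 hold and $N\to\infty$, and let $\epsilon>0$. With probability tending to one, $\hat\beta(\pi,\lambda)=0$ for all $\lambda>0$ and all $\pi$ with $|\pi-\hat q|>(1+\epsilon)m/4$. Hence, if $(H+1)m\leqslant1$, then $\mathrm{pr}\{\mathrm{rank}(\hat M_n)\leqslant1\}\to1$.*

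We therefore require $Hm\to\infty$. When $N\to\infty$, the choice $H=n$ meets this requirement without knowledge of $\delta$.

### 3·2. Large-sample properties

For $k=2$, put $\gamma_\pm=E\{\zeta_\pm(U)\}$, $\gamma_{\mathrm o}=(\gamma_+-\gamma_-)/2$ and $\gamma_{\mathrm e}=(\gamma_++\gamma_-)/2$. We call the tail nondegenerate if $(\gamma_+,\gamma_-)\neq(0,0)$.

**Theorem 3.** *Suppose that Assumptions 1–4 hold, $k=2$ and the tail is nondegenerate. If $\lambda$ is fixed, $N\to\infty$ and $Hm\to\infty$, then $Nd^2(\hat V_n,B)\to2\sigma_g^2\chi^2_{p-2}$ in distribution, where*
$$
\sigma_g^2=\frac{100}7\,\frac{8\gamma_{\mathrm o}^2+\gamma_{\mathrm e}^2}{(8\gamma_{\mathrm o}^2+3\gamma_{\mathrm e}^2)^2}.
$$

By rotation equivariance, the law of the error does not depend on $B$. For these links, Corollary 1 and Theorem 3 show that a uniformly consistent surface estimator exists if and only if $N\to\infty$.

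The matrix $\hat M_n$ gives little weight to short slopes, although these have turned furthest from the discriminant direction. To exploit them, take on each side of $\hat q$ the nearest weight at which $\|\hat\beta(\pi)\|=\|\hat\beta(\hat q)\|/n$. Let $\tilde V_n$ consist of the two corresponding slopes.

**Theorem 4.** *Suppose that Assumptions 1–4 hold, $k=2$ and $\gamma_{\mathrm o}\neq0$. If $\lambda$ is fixed and $N\to\infty$, then $Nd^2(\tilde V_n,B)\to2\gamma_{\mathrm o}^{-2}\chi^2_{p-2}$ in distribution. If also $\zeta_+=-\zeta_-$ is constant, then $\tilde V_n$ attains the first bound of Theorem 2 for every $M$.*

### 3·3. Comparison with the squared loss

The slow rate is not inherent in reweighting. Replace $\{1-Y_if(X_i)\}_+$ in (4) by $\{1-Y_if(X_i)\}^2$, as in Jang et al. (2023).

**Proposition 2.** *Suppose that Assumptions 1–3 hold, $k=2$, $E\{ZUg(Z,U)\}\neq0$ and $n\delta^2\to\infty$. Let $\check V_n$ consist of the squared-loss slopes at two fixed distinct weights and a fixed $\lambda$. Then $d^2(\check V_n,B)=O_{\mathrm p}\{(n\delta^2)^{-1}\}$. No estimator based on the full data improves on this order uniformly in $B$.*

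## 4. Examples

Model (1) has $F=\tanh$ and $g(z,u)=z(1+u)$. Thus $a=\mu=J=\gamma_{\mathrm o}=1$, $\gamma_{\mathrm e}=0$ and $\zeta_\pm=\pm1$. Theorem 3 gives $\sigma_g^2=25/14$. By Theorems 2 and 4, the best constant for a surface estimator is $1$. Proposition 2 applies because $E(ZUg)=1$.

The first simulation model of Shin et al. (2017) is $Y=\mathrm{sign}\{g(X_1,X_2)+\sigma\varepsilon\}$, with $\varepsilon$ standard normal and $g(z,u)=z/\{1/2+(u+1)^2\}$. It has the form (2) with $\delta=2\phi(0)/\sigma$ and $a=1$. Here $\gamma_{\mathrm e}=0$, and integration by parts gives
$$
\gamma_{\mathrm o}=E(ZUg)=E\left\{\frac{U}{1/2+(U+1)^2}\right\}<0,
$$
where the sign follows by pairing $u$ with $-u$. Let $\sigma$ grow at least as fast as a power of $n$. Uniformly consistent estimation from the surface is then possible if and only if $n\gg\sigma^3(\log\sigma)^{-1/2}$, while the squared loss needs only $n\gg\sigma^2$. The published simulations used $\sigma=0{\cdot}2$, which is far from this regime.

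## 5. Discussion

The hinge loss is linear inside the margin. Under a weak signal almost all observations lie there, so they affect the fit only through their sums. A difference between the two class covariance matrices, which the squared loss uses directly, is visible to the hinge loss only in the tails.

Our results concern linear machines with normal predictors of fixed dimension. They do not cover kernel machines, or procedures that return to the individual observations, such as cross-validation or slicing on fitted probabilities. For $k\geqslant3$ we have proved only lower bounds. For $k=2$, we do not know whether the constant in Theorem 2 is attainable beyond the case in Theorem 4.

## Appendix

### A·1. Conventions and standard results

By rotation we take $b_1=e_1$. When only one $B$ is involved we take $B=(e_1,\ldots,e_k)$ and split $X$ into $(Z,U,W)$, with $W\in\mathbb R^{p-k}$.

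The symbol $L$ denotes a power of $\log n$ whose exponent may change from line to line. The expectation of any polynomial in $\|X\|$ over $\{\|X\|>\log n\}$ is smaller than every power of $n^{-1}$. In particular, $\max_i\|X_i\|\leqslant\log n$ with probability tending to one. On $\{\|x\|\leqslant\log n\}$ we have $|r(x)|\leqslant\delta L=o(1)$.

By passing to subsequences we may assume one of two cases.

* **Case I:** $n\delta^{9/4}\geqslant1$. Then $c^2\asymp\log n$, $m\asymp\delta/c$ and $n^{-1/2}\leqslant\delta^{9/8}$.
* **Case II:** $n\delta^{9/4}<1$. Then $\delta<n^{-4/9}$.

By (3), $N\to\infty$ implies Case I for large $n$.

Let $q_y=\mathrm{pr}(Y=y)=1/2+O(\delta)$. The law $P^y$ of $X$ given $Y=y$ has density $(1+yr)/(2q_y)$ relative to the standard normal law. Let $P_n^y$ and $\bar X_y$ be the empirical measure and the mean of class $y$. Since $F(t)=t+O(|t|^3)$,
$$
\hat d=\bar X_+-\bar X_-=2\mu\delta e_1+O_{\mathrm p}(\delta^3+n^{-1/2}). \tag{A1}
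$$
The $W$-coordinates of $\bar X_y$ are $O_{\mathrm p}(n^{-1/2})$, and $\hat\Sigma=I_p+O_{\mathrm p}(n^{-1/2})$.

We use four standard results.

(a) For a Vapnik–Chervonenkis subgraph class of bounded index, whose envelope has bounded second moment, the empirical process is uniformly $O_{\mathrm p}(1)$. For triangular arrays it converges weakly to a Gaussian process if, in addition, the envelopes satisfy Lindeberg's condition, the covariances converge, and the functions are asymptotically $L_2$-equicontinuous on a totally bounded index set (van der Vaart & Wellner, 1996, Theorems 2.6.7, 2.11.1 and 2.14.1).

(b) Standardized sums of independent, identically distributed vectors with finite covariance converge to the normal law in total variation if some convolution power of their law is absolutely continuous. This is Prokhorov's theorem; see Bally & Caramellino (2016).

(c) In locally asymptotically normal experiments with information matrix $\mathcal I$, the asymptotic minimax risk over finite sets of local parameters, for a bounded subconvex loss, is at least the expected loss of an $N(0,\mathcal I^{-1})$ error (van der Vaart & Wellner, 1996, Theorem 3.11.5).

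(d) In fixed dimension, perturbing a symmetric matrix changes the projection onto a leading eigenspace by at most a constant times the norm of the perturbation divided by the eigengap (Davis & Kahan, 1970).

### A·2. Localization of the surface

Consider a minimizer of (4) with $\beta\neq0$. Put $v=\beta/\|\beta\|$, and define $t_y$ so that $yf(x)\geqslant1$ if and only if $yv^{\mathrm T}x\geqslant t_y$. Then $t_++t_-=2/\|\beta\|$.

The subgradient conditions provide $\xi_i\in[0,1]$, equal to $1$ if $Y_if(X_i)>1$ and to $0$ if $Y_if(X_i)<1$, such that
$$
\sum_iw_\pi(Y_i)(1-\xi_i)Y_i=0,\qquad2\hat\Sigma\beta=\frac\lambda n\sum_iw_\pi(Y_i)(1-\xi_i)Y_iX_i .
$$
With $s_y=P_n^y\xi$, the first equation reads
$$
\omega=(1-\pi)\hat q(1-s_+)=\pi(1-\hat q)(1-s_-), \tag{A2}
$$
and $\omega>0$ because $\beta\ne0$. The second becomes
$$
\hat d=\rho\hat\Sigma v+D_++D_-,\qquad\rho=\frac{2\|\beta\|}{\lambda\omega},\qquad D_y=\frac{P_n^y\{\xi\,y(X-\bar X_y)\}}{1-s_y}. \tag{A3}
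$$
This is the trimmed-mean representation mentioned in §1.

**Lemma A1.** *Under Assumptions 1–3 the following hold uniformly over $(\pi,\lambda)$ and all minimizers with $\beta\neq0$. With probability tending to one $t_\pm>1$, and*
$$
2\mu\delta e_1=\{\rho+\phi(t_+)+\phi(t_-)\}v+O_{\mathrm p}(\delta^2L+n^{-1/2}). \tag{A4}
$$
*In Case I,*
$$
v=e_1+O_{\mathrm p}(\delta^{1/8}),\qquad t_y\geqslant c-O_{\mathrm p}(\delta^{1/8}),\qquad s_y=\bar\Phi(t_y)+o_{\mathrm p}(m). \tag{A5}
$$

*Proof.* By (a) and the form of $P^y$, uniformly over unit vectors $v$ and $t\geqslant1$,
$$
P_n^y\{(1,yX)I(yv^{\mathrm T}X>t)\}=\{\bar\Phi(t),\phi(t)v\}+O_{\mathrm p}\{\delta L\bar\Phi(t)+n^{-1/2}\}. \tag{A6}
$$
The number $v^{\mathrm T}D_y$ is the decrease in the class mean of $yv^{\mathrm T}X$ caused by removing its largest values. It is nonnegative and grows with the amount removed. Hence (A3) gives $v^{\mathrm T}D_y\leqslant\|\hat d\|$ and $\rho=O_{\mathrm p}(\|\hat d\|)$. For $t=\max(t_y,1)$, the same monotonicity and (A6) give
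$$
\|\hat d\|\geqslant P_n^y\{yv^{\mathrm T}(X-\bar X_y)I(yv^{\mathrm T}X>t)\}=\phi(t)\{1+o_{\mathrm p}(1)\}+O_{\mathrm p}(n^{-1/2}).
$$
By (A1), $\phi(t)=O_{\mathrm p}(\delta+n^{-1/2})$, so $t=t_y>1$ with probability tending to one.

Almost surely no hyperplane contains more than $p$ observations. Replacing $\xi$ by $I(yv^{\mathrm T}X>t_y)$ therefore changes $s_y$ and $D_y$ by $O_{\mathrm p}(n^{-1}\log n)$. Now (A6) yields $D_y=\phi(t_y)v+O_{\mathrm p}(\delta^2L+n^{-1/2})$, and (A4) follows from (A1) and (A3).

In Case I the remainder in (A4) is $O_{\mathrm p}(\delta^{9/8})$. Comparing directions gives the first claim in (A5). Comparing lengths gives $\phi(t_y)\leqslant\phi(c)\{1+O_{\mathrm p}(\delta^{1/8})\}$, and hence the second. The third follows from (A6) and $n^{-1/2}=o(m)$. $\square$

*Proof of Proposition* 1. If $\beta\neq0$, then (A2) gives
$$
\hat q-\pi=(1-\pi)\hat qs_+-\pi(1-\hat q)s_-. \tag{A7}
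$$
By (A5), $0\leqslant s_y\leqslant m\{1+o_{\mathrm p}(1)\}$. Thus $\pi=1/2+o_{\mathrm p}(1)$, and then $|\hat q-\pi|\leqslant m\{1+o_{\mathrm p}(1)\}/4$, uniformly. A grid with spacing at least $m$ has at most one point in this range. $\square$

### A·3. Reduction to the tail observations

Define a tail region by
$$
\mathcal A=\begin{cases}\{(x,y):yx_1\geqslant c-c^{-2}\ \text{or}\ \|x\|>\log n\}&\text{in Case I},\\ \{(x,y):\|x\|^2\geqslant(4/5)\log n\}&\text{in Case II}.\end{cases}
$$
Its probability is $O(m)$ in Case I and $O(Ln^{-2/5})$ in Case II. Let $O_i$ record $Y_i$, and also $X_i$ if $(X_i,Y_i)\in\mathcal A$. Put $O=(O_1,\ldots,O_n)$. Let $\psi(x,y)$ list $x$, $yx$ and the distinct entries of $xx^{\mathrm T}$. Let $S$ be the sum of $\psi(X_i,Y_i)$ over the observations outside $\mathcal A$.

**Lemma A2.** *Under Assumptions 1–3, there is a map $\Psi_n$, depending on the model only through $\mathcal A$, such that $\mathcal T_n=\Psi_n(O,S)$ with probability tending to one.*

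*Proof.* The class sizes, class means and $\hat\Sigma$ are functions of $(O,S)$. So is the set
$$
\mathcal C=\{(\alpha,\beta):yf(x)\leqslant1\text{ for all }(x,y)\notin\mathcal A\}.
$$
On $\mathcal C$, each observation outside $\mathcal A$ has loss $1-Y_if(X_i)$. The restriction of (4) to $\mathcal C$ is therefore a function of $(O,S)$, and we define $\Psi_n$ by minimizing it.

It remains to show that, with probability tending to one, all minimizers of (4) lie in $\mathcal C$, simultaneously for all $(\pi,\lambda)$. A minimizer with $\beta=0$ has $|\alpha|\leqslant1$ when both classes are present, so it lies in $\mathcal C$. Now let $\beta\neq0$ and $(x,y)\notin\mathcal A$. In Case I, (A5) gives
$$
yv^{\mathrm T}x\leqslant c-c^{-2}+\|v-e_1\|\log n<t_y .
$$
In Case II, (A4) gives $\phi(t_y)=O_{\mathrm p}(n^{-4/9})$, so $t_y^2\geqslant(8/9)\log n-O_{\mathrm p}(1)>\|x\|^2$. $\square$

Let $r$ correspond to $(g,B)$. Let $r'$ correspond either to $(g,B')$, with $\Delta=\|B-B'\|_{\mathrm F}$, or to $(g_0,B)$, with $\Delta=1$. The function $g_0$ satisfies Assumption 3 with the same $\mu$ and $a$, so all these models have the same $\mathcal A$. Primes denote quantities under $r'$. Put $\bar q_y=\mathrm{pr}\{Y=y,(X,Y)\notin\mathcal A\}$.

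**Lemma A3.** *Suppose that Assumptions 1–3 hold and $N^{1/2}\Delta=O(1)$. Then $\bar q_y-\bar q_y'=o(n^{-1/2})$. Moreover, the total variation distance between the two conditional laws of $S$ given $O$ tends to zero in probability under either model.*

*Proof.* We first compare means. The law of $X$ is the same in the two models, as is $E\{g(B^{\mathrm T}X)(1,X)\}$. Assumption 2 therefore shows that the means of $(1,Y,\psi)$ differ by $O(\delta^3\Delta)$. Also, $|r-r'|$ is at most $\delta\Delta$ times a polynomial in $\|x\|$. The contributions of $\mathcal A$ to these means thus differ by $O\{\delta\Delta L\,\mathrm{pr}(\mathcal A)\}+o(n^{-1})$.

Both differences are $o(n^{-1/2})$. In Case I,
$$
n^{1/2}\Delta(\delta^3+\delta Lm)=N^{1/2}\Delta c^{-a}(\delta^2m^{-1/2}+Lm^{1/2})\to0,
$$
and in Case II we use $n^{1/2}\delta\leqslant n^{1/18}$. Let $\bar\psi_y$ be the mean of $\psi$ in class $y$, conditional on lying outside $\mathcal A$. We have shown that
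$$
\bar q_y-\bar q_y'=o(n^{-1/2}),\qquad\sum_y(\bar q_y\bar\psi_y-\bar q_y'\bar\psi_y')=o(n^{-1/2}).
$$
Let $n_y$ count the observations of class $y$ outside $\mathcal A$. Under either model, $|n_y-n\bar q_y|\leqslant n^{1/2}\log n$ with probability tending to one. Fix any sequence of such counts. Since $\bar\psi_y-\bar\psi_y'=O(\delta)$, the conditional means of $S$ differ by
$$
\sum_yn_y(\bar\psi_y-\bar\psi_y')=o(n^{1/2})+O(\delta n^{1/2}\log n)=o(n^{1/2}).
$$
Given $O$, the terms of $S$ are independent. In each class the law of the predictor converges to $N_p(0_p,I_p)$, with all moments. By Lyapunov's theorem, $S^*=n^{-1/2}(S-\sum_yn_y\bar\psi_y)$ has the same normal weak limit under both models.

We now strengthen this to convergence in total variation. For large $n$, each conditional class law dominates $\epsilon_0$ times the uniform law on the unit ball, for a fixed $\epsilon_0>0$. Generate each observation from the corresponding mixture. With probability tending to one, each class has at least $j=\lfloor\epsilon_0n/4\rfloor$ uniform draws. Conditional on this event, $S^*=S_1+S_2$, where $S_1$ is the centred and scaled contribution of the first $j$ uniform draws in each class, and $S_2$ is independent of $S_1$.

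The sum of $\psi$ over $p+1$ uniform draws from each class has a density. Indeed, the mean and scatter matrix of $p+1$ normal vectors have a joint density, and the uniform law is dominated by the normal law. By (b), $S_1$ converges in total variation to a nonsingular normal vector $G_1$. Hence $S^*$ is within $o(1)$ in total variation of $G_1+S_2$, with independent summands.

The sequence $S_2$ is tight. Along any subsequence on which it converges weakly, the densities of $G_1+S_2$ converge pointwise to a density, and so in $L_1$ by Scheffé's lemma. Therefore $S^*$ converges in total variation to its weak limit, under both models. $\square$

Let $\mathcal K_n$ be the Markov kernel that, given $O$, draws $S$ from its conditional law under $r$ and returns $\Psi_n(O,S)$. When $N^{1/2}\Delta=O(1)$, Lemmas A2 and A3 show that, under both $r$ and $r'$,
$$
\|\mathrm{law}(\mathcal T_n)-\mathcal K_n\,\mathrm{law}(O)\|_{\mathrm{TV}}\to0 . \tag{A8}
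$$

### A·4. Proofs of the lower bounds

*Proof of Theorem* 1. Passing to subsequences, we may suppose that $N^{1/2}\Delta$ is bounded, since otherwise the claim is trivial. By (A8), the required distance is at most $n^{1/2}\mathcal H+o(1)$, where $\mathcal H$ is the Hellinger distance between the two laws of $O_1$.

The two atoms outside $\mathcal A$ contribute $o(n^{-1})$ to $\mathcal H^2$, by Lemma A3. So does the set $\{\|x\|>\log n\}$. Elsewhere $|r|$ and $|r'|$ are at most $1/2$, so
$$
n\mathcal H^2\leqslant Cn\sum_yE[(r-r')^2I\{(X,y)\in\mathcal A,\ \|X\|\leqslant\log n\}]+o(1).
$$
In Case II the right-hand side is $O(Ln^{1/9-2/5})+o(1)=o(1)$. In Case I, apply Assumption 3, the mean value theorem, and the independence of $Z$ from the other coordinates. This gives the bound
$$
Cn\delta^2\Delta^2E\{(1+|Z|)^{2a}I(|Z|\geqslant c-c^{-2})\}+o(1).
$$
The expectation is $\{2+o(1)\}mc^{2a}$, so $n\mathcal H^2\leqslant CN\Delta^2+o(1)$. $\square$

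*Proof of Corollary* 1. Obtain $B'$ by turning $b_2$ through a small fixed angle towards $\mathrm{span}(B)^\perp$. For a small enough angle, Theorem 1 bounds the total variation distance by $1/3$ for large $n$. With $\epsilon=d(B,B')/2$, the two error probabilities sum to at least $2/3$. The claim about tests follows from the second inequality of Theorem 1. $\square$

*Proof of Theorem* 2. For $\eta\in\mathbb R^{(p-k)\times(k-1)}$, define an orthonormal $B_\eta$ by $B_\eta^{\mathrm T}x=(z,u_\eta)$, where
$$
u_\eta=(I+\eta^{\mathrm T}\eta/N)^{-1/2}(u+N^{-1/2}\eta^{\mathrm T}w).
$$
Let $r_\eta$ be the regression function and $p_\eta$ the density of $O_1$. Put
$$
\ell_\eta=(nm)^{-1/2}\,y\,w^{\mathrm T}\eta\,\zeta_y(u)\,I(yz\geqslant c-c^{-2}),
$$
which is a function of $O_1$. We claim that
$$
n\int(p_\eta^{1/2}-p_0^{1/2}-\tfrac12\ell_\eta p_0^{1/2})^2\to0 . \tag{A9}
$$
As before, the atoms and $\{\|x\|>\log n\}$ contribute $o(1)$. On the rest of the space substitute $yz=c+t/c$, with $t\geqslant-1/c$. The measure $\phi(z)\,\mathrm dz/m$ has a density in $t$ that is at most $Ce^{-t}$ and converges to $e^{-t}$ for $t>0$. By Assumptions 2 and 4, for fixed $(t,u,w)$,
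$$
(nm)^{1/2}(r_\eta-r_0)=N^{1/2}(r_\eta-r_0)/(\delta c^a)\to w^{\mathrm T}\eta\,\zeta_y(u).
$$
By Assumption 3, both sides are bounded by a fixed polynomial in $(|t|,\|u\|,\|w\|)$. Since $r_\eta$ and $r_0$ tend to zero uniformly on this region, dominated convergence proves (A9).

Under $\eta=0$, the vector $W$ is independent of $(Z,U,Y)$. Hence $E(\ell_\eta)=0$, $nE(\ell_\eta^2)\to\mathrm{tr}(\eta J\eta^{\mathrm T})$ and $nE(\ell_\eta^4)=O\{(nm)^{-1}\}\to0$. The usual expansion under differentiability in quadratic mean now gives
$$
\sum_i\log\frac{p_\eta}{p_0}(O_i)=\sum_i\ell_\eta(O_i)-\tfrac12\mathrm{tr}(\eta J\eta^{\mathrm T})+o_{\mathrm p}(1).
$$
Thus the experiments generated by $O$ are locally asymptotically normal, and the limit experiment observes $\eta+GJ^{-1/2}$.

Given a surface estimator, let $\hat\eta$ be $N^{1/2}$ times the $(W,U)$ block of $P_{\hat B}$. The same block of $P_{B_\eta}$ is $N^{-1/2}\{\eta+o(1)\}$. By symmetry of projections,
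$$
N^{1/2}d(\hat B,B_\eta)\geqslant2^{1/2}\|\hat\eta-\eta\|_{\mathrm F}-o(1).
$$
Use (A8) with $r=r_0$. For each fixed $\eta$, it shows that $\hat\eta$ has the same law, up to $o(1)$ in total variation, as a randomized function of $O$ that does not depend on $\eta$. Applying (c) with loss $\min(2\|\cdot\|_{\mathrm F}^2,M)$ proves the first bound. Letting $M\to\infty$ gives the second. $\square$

### A·5. Expansion of the path

Put $\tau=\delta mc^a$ and $\nu=(m/n)^{1/2}$, so that $\nu/\tau=N^{-1/2}$. Rescale the weight as $s=4(\hat q-\pi)/m$, and let $\gamma(s)=\gamma_{\mathrm o}s+\gamma_{\mathrm e}|s|$.

**Lemma A4.** *Suppose that Assumptions 1–4 hold, $k=2$, $\lambda$ is fixed and $N\to\infty$. Uniformly in $\pi$, the first coordinate of the slope satisfies*
$$
\hat\beta_1(\pi)=\tfrac14\lambda\mu\delta\{(1-|s|)_++o_{\mathrm p}(1)\}. \tag{A10}
$$
*Uniformly over $\pi$ with $\hat\beta(\pi)\neq0$, we have $|s|\leqslant1+o_{\mathrm p}(1)$ and $\hat\beta/\hat\beta_1=(1,u,w^{\mathrm T})^{\mathrm T}$, where*
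$$
u=u_n-\frac\tau{2\mu\delta}\{\gamma(s)+o_{\mathrm p}(1)\},\qquad w=w_n-\frac\nu{2\mu\delta}\{G_n(s)+o_{\mathrm p}(1)\}. \tag{A11}
$$
*Here $u_n=o_{\mathrm p}(1)$ and $w_n=O_{\mathrm p}(\delta^{-1}n^{-1/2})$ do not depend on $\pi$. The process $G_n$ converges weakly, in the uniform norm on $[-2,2]$, to $2^{1/2}\mathbb B$, where $\mathbb B$ is a two-sided standard Brownian motion in $\mathbb R^{p-2}$.*

*Proof.* We begin with the length of a nonzero slope. By (A3) and (A4), $\|\beta\|=\lambda\omega\rho/2=O_{\mathrm p}(\delta)$. Since $t_++t_-=2/\|\beta\|$, with probability tending to one the larger threshold exceeds $\log n$, so one of $s_\pm$ is zero. Equations (A5) and (A7) then give
$$
\bar\Phi(t_y)/m=(ys)_++o_{\mathrm p}(1). \tag{A12}
$$
By Mills' ratio, $\phi(t)/\phi(c)=\bar\Phi(t)/m+o(1)$ uniformly in $t\geqslant c-c^{-2}$. Hence (A4) gives $\rho=2\mu\delta\{1-|s|+o_{\mathrm p}(1)\}$. As $\omega=1/4+o_{\mathrm p}(1)$, this proves (A10) wherever the slope is nonzero.

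Next, $\hat\beta(\hat q)\ne0$. Otherwise $(\alpha,\beta)=(0,0)$ would minimize (4) at $\pi=\hat q$, but the gradient in $\beta$ there is $-\lambda\hat q(1-\hat q)\hat d\neq0$. The slope is continuous in $\pi$, because it is unique and the criterion is continuous and locally uniformly coercive. By the formula just proved, the interval around $\hat q$ on which it is nonzero can end only where $|s|=1+o_{\mathrm p}(1)$. This proves (A10) for all $\pi$.

For the direction we need a finer expansion of $D_y$. Write $I_y=I(yv^{\mathrm T}X>t)$. Suppose that $\|v-e_1\|\leqslant\delta^{1/9}$ and $\bar\Phi(t)\leqslant2m$; by (A5), this covers all nonzero slopes with probability tending to one. On $\{\|X\|\leqslant\log n\}$,
$$
I(yZ>t+\epsilon_n)\leqslant I_y\leqslant I(yZ>t-\epsilon_n),\qquad\epsilon_n=\delta^{1/9}\log n=o(1/c). \tag{A13}
$$
Gaussian integration by parts gives the exact identity
$$
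P^y(yXI_y)=\frac{\phi(t)\{1+yE(r\mid yv^{\mathrm T}X=t)\}}{2q_y}\,v+\frac{E(I_y\nabla r)}{2q_y}. \tag{A14}
$$
The coefficient of $v$ is $O(\delta)$. The last term has zero $W$-coordinates, and its $Z$-coordinate is $O(\tau)$. By (A13), Assumption 4 and the dominated convergence argument used for (A9), its $U$-coordinate is $\tau\{\gamma_y\bar\Phi(t)/m+o(1)\}$, uniformly.

For the random part, condition on the labels and apply (a) in each class to the functions $m^{-1/2}y(Z/c,U,W)I_y$. Index them by $\delta^{-1/9}(v-e_1)$ and $e=\bar\Phi(t)/m\in[0,2]$. They have the envelope
$$
m^{-1/2}\|(Z/c,U,W)\|\,I(yZ>c-1/c\ \text{or}\ \|X\|>\log n).
$$
Its second moment is bounded and its fourth moment is $O(1/m)$. Lindeberg's condition holds because $nm\to\infty$. By (A13), the squared $L_2$ distance between two of the functions is at most $C|e-e'|+o(1)$, whatever their directions $v$.

It follows that $(P_n^y-P^y)(yXI_y)$ has $Z$-coordinate $O_{\mathrm p}(c\nu)$, $U$-coordinate $O_{\mathrm p}(\nu)$ and $W$-coordinates $\nu\{G_{n,y}(e)+o_{\mathrm p}(1)\}$, uniformly. Here $G_{n,y}$ is the normalized process at $v=e_1$. Each class has about $n/2$ observations, so its limiting covariance is $2\min(e,e')I_{p-2}$, and the limits for the two classes are independent. Set $G_n(s)=G_{n,+}(s)$ for $s\geqslant0$ and $G_n(s)=G_{n,-}(-s)$ for $s<0$.

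Three smaller terms remain.

* Observations on the margin contribute $O_{\mathrm p}(n^{-1}\log n)=o_{\mathrm p}(\nu)$ to $D_y$.
* The centring term $s_y\bar X_y$ has $(Z,U,W)$-coordinates $O_{\mathrm p}(\tau)$, $o_{\mathrm p}(\tau)$ and $o_{\mathrm p}(\nu)$.
* Replacing $v$ by $\hat\Sigma v$ in (A14) costs $O_{\mathrm p}(\delta n^{-1/2})=o_{\mathrm p}(\nu)$.

Insert these expansions and (A12) in (A3), and multiply by $\hat\Sigma^{-1}$. The multiplication changes the remainder by $O_{\mathrm p}(c\tau n^{-1/2})=o_{\mathrm p}(\nu)$. We find that $\tilde d-R$ is a multiple of $v$, where $\tilde d=\hat\Sigma^{-1}\hat d$ and
$$
R_Z=O_{\mathrm p}(c\tau),\qquad R_U=\tau\{\gamma(s)+o_{\mathrm p}(1)\},\qquad R_W=\nu\{G_n(s)+o_{\mathrm p}(1)\}.
$$
Put $u_n=\tilde d_U/\tilde d_Z=O_{\mathrm p}(\delta^{1/8})$ and $w_n=\tilde d_W/\tilde d_Z=O_{\mathrm p}(\delta^{-1}n^{-1/2})$. Then
$$
u=u_n-\frac{R_U-u_nR_Z}{\tilde d_Z-R_Z},\qquad w=w_n-\frac{R_W-w_nR_Z}{\tilde d_Z-R_Z}.
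$$
The denominator is $2\mu\delta\{1+o_{\mathrm p}(1)\}$. Also $u_nR_Z=o_{\mathrm p}(\tau)$ and $w_nR_Z=O_{\mathrm p}(mc^{a+1}n^{-1/2})=o_{\mathrm p}(\nu)$. This proves (A11). $\square$

### A·6. Proofs of the upper bounds

*Proof of Theorem* 3. Let $E_H$ average over the grid points with nonzero slope, using weights proportional to $\hat\beta_1(\pi_h)^2$. The mesh in $s$ is $4/\{(H+1)m\}\to0$. By (A10), the law of $s$ under $E_H$ converges weakly, in probability, to the density $\varpi(s)=3(1-|s|)_+^2/2$. Under $\varpi$ we have $E|s|=1/4$ and $E(s^2)=1/10$, so
$$
\mathrm{var}_\varpi(\gamma)=\gamma_{\mathrm o}^2/10+3\gamma_{\mathrm e}^2/80>0 .
$$
Let $A_0+A_1u$ be the least squares fit of $w$ on $u$ under $E_H$. By (A11) and the asymptotic equicontinuity of $G_n$,
$$
N^{1/2}A_1\to2^{1/2}\,\mathrm{cov}_\varpi(\mathbb B,\gamma)/\mathrm{var}_\varpi(\gamma)
$$
in distribution. Since $N=o(n\delta^2)$, we also have $A_0=E_H(w)-A_1E_H(u)=o_{\mathrm p}(N^{-1/2})$.

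Write the covariance as a sum of Wiener integrals over the two half-lines. Each coordinate of $2^{1/2}\mathrm{cov}_\varpi(\mathbb B,\gamma)$ is then seen to be centred normal with variance
$$
2\sum_\pm\frac94\int_0^1\left\{\pm\gamma_{\mathrm o}\Big(\frac{t^3}3-\frac{t^4}4\Big)+\gamma_{\mathrm e}\frac{t^3-t^4}4\right\}^2\mathrm dt=\frac{\gamma_{\mathrm o}^2}{56}+\frac{\gamma_{\mathrm e}^2}{448}.
$$
Dividing by $\{\mathrm{var}_\varpi(\gamma)\}^2$ shows that $N^{1/2}A_1\to N(0,\sigma_g^2I_{p-2})$.

The least squares residuals are orthogonal to $1$ and $u$. Hence $\hat M_n$ is proportional to $M_0+M_1$, where $M_0$ is the second-moment matrix of the fitted vectors $(1,u,A_0+A_1u)$ and $M_1$ is that of the residual vectors. With probability tending to one, $M_0$ has rank two and its range is the graph of $A=(A_0,A_1)$.

By interlacing, the second eigenvalue of $M_0$ is at least $\mathrm{var}_H(u)/\{1+E_H(u^2)\}$, which has exact order $\tau^2/\delta^2$. On the other hand, $\|M_1\|\leqslant E_H\|w-w_n\|^2=O_{\mathrm p}(\nu^2/\delta^2)$. By (d), $\mathrm{span}(\hat V_n)$ is within $O_{\mathrm p}(1/N)$ of the graph of $A$. The squared distance from that graph to $\mathrm{span}(B)$ is $2\|A\|_{\mathrm F}^2\{1+o_{\mathrm p}(1)\}$, and the result follows. $\square$

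*Proof of Theorem* 4. Comparison with $(\alpha,\beta)=(\pm1,0)$ shows that $\hat\beta(\pi)\to0$ as $\pi$ tends to $0$ or $1$. The two weights therefore exist, by continuity. By Lemma A4 they have $s=\pm1+o_{\mathrm p}(1)$.

The two slopes span the graph of $(A_0,A_1)$, where $A_0+A_1u$ interpolates their two points $(u,w)$. By (A11), $A_0=o_{\mathrm p}(N^{-1/2})$ and
$$
N^{1/2}A_1\to2^{1/2}\{\mathbb B(1)-\mathbb B(-1)\}/(2\gamma_{\mathrm o})\sim N(0,\gamma_{\mathrm o}^{-2}I_{p-2}).
$$
This gives the limit law. If $\zeta_+=-\zeta_-$ is constant, then $J=\gamma_{\mathrm o}^2$. The law of the error does not depend on $B$, so the bound is attained. $\square$

*Proof of Proposition* 2. Let $\hat\Sigma_\pm$ be the within-class covariance matrices, so that
$$
\hat\Sigma=\hat q\hat\Sigma_++(1-\hat q)\hat\Sigma_-+\hat q(1-\hat q)\hat d\hat d^{\mathrm T}.
$$
After minimization over $\alpha$, the criterion is
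$$
\beta^{\mathrm T}[\{1+\lambda(1-\pi)\}\hat q\hat\Sigma_++(1+\lambda\pi)(1-\hat q)\hat\Sigma_-]\beta
$$
plus a convex quadratic in $\beta^{\mathrm T}\hat d$ with a nonzero linear term. The two slopes are therefore nonzero multiples of $C_j^{-1}\hat d$ $(j=1,2)$. Here $C_j=\theta_j\hat\Sigma_++(1-\theta_j)\hat\Sigma_-$, and $\theta_1$ and $\theta_2$ have distinct limits. Directions of this form go back to Anderson & Bahadur (1962).

By the resolvent identity, the slopes have the same span as
$$
\delta^{-1}C_1^{-1}\hat d,\qquad\delta^{-2}C_1^{-1}(\hat\Sigma_+-\hat\Sigma_-)C_2^{-1}\hat d .
$$
The population class covariance matrices are block diagonal and equal $I_p\pm\delta\Gamma+O(\delta^2)$, where $\Gamma=E\{g(Z,U)(XX^{\mathrm T}-I_p)\}$. Replacing $\hat d$ and $\hat\Sigma_\pm$ by their population values changes the two vectors by $O_{\mathrm p}(\delta^{-1}n^{-1/2})$. The resulting vectors lie in $\mathrm{span}(B)$ and converge to $2\mu e_1$ and $4\mu\Gamma e_1$. These limits are linearly independent because $\Gamma_{21}=E(ZUg)\neq0$. This proves the upper bound.

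For the full data, the Hellinger calculation in the proof of Theorem 1 gives $n\mathcal H^2\leqslant Cn\delta^2\|B-B'\|_{\mathrm F}^2+o(1)$. The two-point argument of Corollary 1, with an angle equal to a small multiple of $(n\delta^2)^{-1/2}$, gives the lower bound. $\square$
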